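# Adversarial Training of Deep Normalized Networks with Arbitrary Step Sizes: Implicit Bias and Decay of Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training (AT) of a linear classifier maximizes the robust margin at every constant step size. We prove a counterpart for smooth normalized networks of any depth, with the hidden layers and the linear head trained at the same arbitrary step size. Suppose only that the features do not degenerate: they stay robustly separable by some head, which may change over time, and they stay away from the singularities of the normalization. Then the normalized robust margin converges to some $\mu>0$, and the adversarial cross-entropy is at most $(1+o(1))/(\eta\mu^2t)$. Outside a set of iterations of logarithmic density zero, the network approaches the KKT points of the robust max-margin problem over all layers. The loss is never assumed to become small or monotone. For weight-normalized networks the hypothesis is also necessary, and on robustly separable data one skip connection guarantees it from every initialization. Without normalization the statement is false. For the squared loss, we show that AT of overparameterized normalized networks drives the hidden-layer sharpness to zero at the rate $t^{-1/2}$, whereas standard training does not.

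## 1. Introduction

In adversarial training, a learner takes gradient steps against an adversary who perturbs the training inputs. Many models can fit all the perturbed inputs, so the robustness of the result depends on which of them the dynamics select.

For linear classifiers this is now well understood. Li et al. [12] proved convergence to the robust max-margin direction for very small steps. The recent work [1] allows any constant step size, and Feng and Paudice [8] remove its rank assumptions and obtain the tight rate. As [1] points out, the corresponding results for deep models still require small steps.

Two obstacles stand in the way. First, even for standard training, margin theorems for deep networks begin *after* the loss has fallen below a threshold [4, 9, 14]. They therefore skip the unstable phase that a large step creates. Second, AT need not have a stable phase at all: its loss can increase infinitely often, already for linear models [8]. This leads to our main question:

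*Does a deep network that learns its features keep the robust max-margin bias at every step size?*

The experiments in [1] raise a second issue. Under the squared loss, the sharpness along AT does not settle near $2/\eta$ as it does in standard training [6]. It keeps falling, and [1] proves such a drop in a two-parameter model. The networks in those experiments contain normalization layers, so we also ask:

*Does normalization force this decline in deep networks, at a fixed adversarial radius?*

### 1.1. Contributions

**Implicit Bias at Every Depth and Step Size.** Theorem 3.2 is our main result. At any step size, AT of a normalized network either drives its features to degeneracy, or it fits all perturbed inputs and maximizes the robust margin in the KKT sense. For weight-normalized networks, Theorem 3.3 shows that these alternatives exclude each other, and that a skip connection rules out the first. This gives a guarantee for any depth, step size and initialization, with no assumption on the trajectory. Both theorems cover multiclass problems and arbitrary compact perturbation sets. To our knowledge they are new even for standard training.

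**Decay of Sharpness.** Theorem 4.1 is a simpler companion result. Under the squared loss, the adversary prevents the gradient of an overparameterized network from vanishing. Normalization converts this gradient into norm growth, and the sharpness of the hidden layers decays like $1/(\eta\sqrt t)$.

## 2. Preliminaries

### 2.1. Normalized Networks

The data are $(x_i,y_i)\in\mathbb R^d\times[K]$ for $i\in[N]$, with $K\ge2$. Perturbations lie in a nonempty compact set $\Delta\subset\mathbb R^d$, such as an $\ell_\infty$ ball. Standard training is the case $\Delta=\{0\}$.

The network outputs $w\,\phi(x;\theta)$. We call $w\in\mathbb R^{K\times D}$ the *head*, $\phi(x;\theta)\in\mathbb R^D$ the *features*, and $\theta$ the *hidden weights*. We write $\omega=(w,\theta)$ and $\hat w=w/\|w\|$. Parameter norms are Euclidean (Frobenius).

**Definition 2.1** *The network is* normalized *if $\theta$ ranges over an open cone $\Omega\subset\mathbb R^p\setminus\{0\}$ and:*

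- *$\phi(x;a\theta)=\phi(x;\theta)$ for all $a>0$;*
- *$\phi$, $\partial_\theta\phi$ and $\partial_\theta^2\phi$ exist and are continuous on $\bigcup_i(x_i+\Delta)\times\Omega$.*

*It is* weight-normalized *[17] if $\theta=(\theta^1,\dots,\theta^L)$, $\Omega$ is the set where all blocks are nonzero, and*
$$\phi(x;\theta)=\Phi\big(x;\theta^1/\|\theta^1\|,\dots,\theta^L/\|\theta^L\|\big)\quad\text{for a }C^2\text{ map }\Phi .$$

Here $\Phi$ can be any smooth architecture, for example a GELU ResNet or a Transformer with softmax attention. The general definition also covers smooth networks in which each hidden affine map is followed by layer or group normalization with fixed gains and no stabilizing constant. There, $\Omega$ is the set on which no denominator vanishes.

### 2.2. Adversarial Training

For $k\ne y_i$ and $\delta\in\Delta$, put $z_{ik}(\delta,\theta)=(e_{y_i}-e_k)\,\phi(x_i+\delta;\theta)^\top$. For $\boldsymbol\delta\in\Delta^N$, the cross-entropy loss and its adversarial version are
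$$\mathcal L_{\boldsymbol\delta}(\omega)=\sum_{i=1}^N\ln\Big(1+\sum_{k\ne y_i}e^{-\langle w,z_{ik}(\delta_i,\theta)\rangle}\Big),\qquad \mathcal L_{\rm Adv}=\max_{\boldsymbol\delta\in\Delta^N}\mathcal L_{\boldsymbol\delta}.$$
We study the iteration
$$\boldsymbol\delta_t\in\operatorname*{argmax}_{\boldsymbol\delta\in\Delta^N}\mathcal L_{\boldsymbol\delta}(\omega_t),\qquad \omega_{t+1}=\omega_t-\eta\nabla\mathcal L_{\boldsymbol\delta_t}(\omega_t),\tag{AT}$$
with ties broken arbitrarily. We consider trajectories that are defined for all time, that is, $\theta_t\in\Omega$ for all $t$. For weight-normalized networks this is automatic, because block norms never decrease (Lemma B.2).

### 2.3. The Robust Max-Margin Problem

Define the robust margin of the network and the robust margin of its features by
$$m(w,\theta)=\min_{i,\ k\neq y_i,\ \delta\in\Delta}\langle w,z_{ik}(\delta,\theta)\rangle,\qquad \Gamma(\theta)=\max_{\|v\|\le1}m(v,\theta).$$
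Both are continuous. The robust max-margin problem over all layers is to maximize $m(v,\theta)$ subject to $\|v\|=1$ and $\theta\in\Omega$.

**Definition 2.2** *A feasible pair $(v,\theta)$ with $\mu=m(v,\theta)>0$ is a* KKT point *if some probability measure $\nu$ on the triples $(i,k,\delta)$ attaining the minimum satisfies*
$$\mathbb E_\nu\, z_{ik}(\delta,\theta)=\mu v,\qquad \mathbb E_\nu\nabla_\theta\langle v,z_{ik}(\delta,\theta)\rangle=0.\tag{KKT}$$

These are the usual conditions for minimizing $\frac12\|w\|^2$ subject to $m(w,\theta)\ge1$, at the point $w=v/\mu$. The measure $\nu$ is a mixed strategy of the adversary.

The first equation gives $m(v',\theta)\le\mu\langle v',v\rangle$ for every $v'$. So $\Gamma(\theta)=\mu$, and $v$ is exactly the robust support vector machine for the learned features. The second equation says that no change of the hidden weights improves the margin to first order.

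## 3. Implicit Bias of Deep Normalized Networks

We make one assumption.

**Assumption 3.1** *Every limit point $u$ of $\theta_t/\|\theta_t\|$ lies in $\Omega$ and satisfies $\Gamma(u)>0$.*

The assumption says nothing about the trained head $w_t$ or about the loss. It does not require the features to converge, to stay near their initialization, or to share a common separator.

A set $\mathcal T\subset\mathbb N$ has *logarithmic density one* if $\sum_{t\in\mathcal T,\,t\le T}1/t\sim\ln T$.

**Theorem 3.2** *Run* (AT) *on a normalized network with any step size $\eta>0$ and any initialization. Under Assumption 3.1, there is $\mu>0$ such that:*

1. *$\|\theta_t\|$ has a finite limit, and $m(\hat w_t,\theta_t)\to\mu$.*
2. *$\|w_t\|=(1+o(1))\dfrac{\ln t}{\mu}$ and $\mathcal L_{\rm Adv}(\omega_t)\le\dfrac{1+o(1)}{\eta\mu^2t}$.*
3. *There is a set $\mathcal T$ of logarithmic density one such that every limit point of $(\hat w_t,\theta_t)_{t\in\mathcal T}$ is a KKT point. Along $\mathcal T$, we also have $\eta\mu^2t\,\mathcal L_{\rm Adv}(\omega_t)\to1$.*
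4. *Every limit point of the whole sequence $(\hat w_t,\theta_t)$ satisfies the second equation in* (KKT)*, for some $\nu$ on the minimizing triples.*

The proof shows that the steps of $(\hat w_t,\theta_t)$ tend to zero, so its limit set is connected. Hence the whole sequence converges to a KKT point as soon as one limit point is a strict local maximizer of $m$ among weights of the same norms. For $\phi(x;\theta)=x$, the theorem recovers the directional convergence proved in [1, 8].

For weight-normalized networks, Assumption 3.1 is necessary even for the weakest form of margin maximization. It can also be enforced by the architecture.

**Theorem 3.3** *Consider a weight-normalized network, any $\eta>0$, and any initialization with $\theta_0\in\Omega$.*

1. *Assumption 3.1 holds if and only if $\liminf_t m(\hat w_t,\theta_t)>0$.*
2. *If $\inf_{\theta\in\Omega}m(v,\theta)>0$ for some $v$, then Assumption 3.1 holds, and so do all conclusions of Theorem 3.2.*

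Part (2) applies whenever $\phi(x;\theta)=(\psi(x),\phi'(x;\theta))$, where $\phi'$ is any weight-normalized network and the fixed map $\psi$ makes the data robustly linearly separable. Under the separability assumption of [1, 12], one can take the skip connection $\psi(x)=x$.

More generally, suppose only that the sets $x_i+\Delta$ of different classes are disjoint. By the Stone–Weierstrass theorem, the monomials up to a large enough degree then form a valid $\psi$. In either case the KKT conditions concern the whole network.

Scale invariance cannot be dropped from Theorem 3.2.

**Proposition 3.4** *There is a feature map, not scale invariant, with bounded derivatives of all orders and $\Gamma\equiv1$, that has the following property. For every $\eta>0$, some trajectory of* (AT) *misclassifies the data at every step.*

**Proof** Take $N=1$, $K=2$, $y_1=1$, $\Delta=\{0\}$, and $\phi=(\cos\theta,\sin\theta)^\top/\sqrt2$ with $\theta\in\mathbb R$. For $w=(e_1-e_2)\xi^\top/\sqrt2$, the margin is $m=\xi_1\cos\theta+\xi_2\sin\theta$. A step of (AT) adds $\eta(1+e^m)^{-1}\nabla m$ to $(\xi_1,\xi_2,\theta)$. By the intermediate value theorem, some $a>0$ satisfies $2a=\eta/(1+e^{-a})$. The iteration exchanges the points $(-a,\frac\pi{2a},0)$ and $(a,\frac\pi{2a},\pi)$, and both have margin $-a$. ■

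If the same features are written as $\theta/(\sqrt2\|\theta\|)$ with $\theta\in\mathbb R^2\setminus\{0\}$, then every trajectory satisfies Assumption 3.1.

The main difficulty in Theorem 3.2 is the unstable phase. The perceptron argument used for linear models needs a fixed separator, while ours moves with the features. We instead use a potential that adds a multiple of $\ln\|\theta_t\|$ to a smoothed margin. Whenever the hidden layers move enough to undo the progress of the head, their norm must grow, and the potential records this growth as progress. After that, a Moreau envelope replaces the missing monotonicity of the loss. The proofs are in Appendix B.

## 4. Evolution of Sharpness

We now replace the cross-entropy by the squared loss used in the experiments of [1]:
$$\mathcal L_{\boldsymbol\delta}(\omega)=\frac12\sum_{i=1}^N\|w\phi(x_i+\delta_i;\theta)-e_{y_i}\|^2.$$
The adversary and the hidden weights follow (AT). The head may be frozen or trained. As in [1], we compute curvature with the adversarial examples held fixed, and set
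$$\lambda_t=\lambda_{\max}\big(\nabla^2_\theta\mathcal L_{\boldsymbol\delta_t}(\omega_t)\big).$$
For a frozen head, this is the full sharpness.

**Theorem 4.1** *Let the network be normalized, let $\eta>0$, and let $w_t$ be bounded. Suppose that at every limit point $(w,u,\boldsymbol\delta)$ of $(w_t,\theta_t/\|\theta_t\|,\boldsymbol\delta_t)$ we have $u\in\Omega$, and that the Jacobian in $\theta$ of the $NK$ outputs has full row rank there.*

1. *If at each limit point the network is non-constant on some set $x_i+\Delta$, then for all large $t$,*
$$\frac{c}{\eta\sqrt t}\le\lambda_t\le\frac{C}{\eta\sqrt t},$$
*where $c,C>0$ depend on the trajectory only through its limit set.*
2. *If $\Delta=\{0\}$ and the head is frozen, then $\liminf_t\lambda_t>0$.*

A non-constant network that is analytic in $x\in\mathbb R^d$ is non-constant on every ball. For such networks, the transition from (2) to (1) therefore occurs at any positive radius, however small.

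With a trained head, the sharpness over all parameters in case (1) is $\lambda_{\max}(\sum_i\phi_i\phi_i^\top)+\mathcal O(t^{-1/4})$, where $\phi_i$ are the features of the current adversarial examples. It is thus determined by the features, and the level $2/\eta$ plays no role. The proof is in Appendix C.

## 5. Conclusion

In normalized networks of any depth, a large step size can destroy the robust max-margin bias only by making the features degenerate. Our results are asymptotic, and they assume full batches, smooth activations and exact attacks. Trainable gains outside the normalized blocks are not covered.

We have not proved that the hidden weights always converge. Also, for weight-normalized networks, Assumption 3.1 asks both that $\liminf_t\Gamma(\theta_t)>0$ and that the ratios of the block norms stay bounded. We do not know whether the first condition implies the second.

## Appendix A. Related Works

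**Implicit Bias of Deep Networks and of AT.** Linear AT is analyzed in [1, 5, 8, 12]. Lv and Zhu [13] treat deep linear and homogeneous networks with small or infinitesimal steps. For standard training, the KKT theory of homogeneous networks is due to Lyu and Li [14], with directional convergence in [9] and a nonsmooth discrete-time version in [18]. Kunin et al. [11] allow normalization layers under gradient flow. Cai et al. [4] allow large steps for near-homogeneous networks, a class that excludes normalization layers and softmax attention.

These results for nonlinear networks start from a network that already separates the data. Our networks are homogeneous of degree one in $\omega$, but $\omega_t/\|\omega_t\|$ approaches the set $\{\theta=0\}$, where they are not locally Lipschitz. So the homogeneous theory does not apply to them even after separation.

**Large Step Sizes and Normalization.** Wu et al. [19, 20] analyze logistic regression at any step size. Cai et al. [3] treat the unstable phase for two-layer networks on linearly separable data, again using a fixed separator. We borrow the perceptron bound [16], and from [19] the idea of shifting a comparison point along a separator.

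Arora et al. [2] showed that norm growth tunes the effective step size of scale-invariant weights. They prove approximate stationarity for smooth losses, provided that the step size of the remaining parameters is small. We use their norm identity and their observation that the squared relative steps have a logarithmic sum. Theorem 4.1 is a deterministic analogue of the norm growth they study under gradient noise. Sharpness reduction through normalization combined with weight decay is studied in [15].

The smoothed margin below comes from [14], and its concavity for the logistic loss appears in [10]. The use of a Moreau envelope as a potential for subgradient steps is due to Davis and Drusvyatskiy [7].

## Appendix B. Proofs of Theorems 3.2 and 3.3

Constants $C,c>0$ may depend on the problem, on $\eta$ and on the trajectory, but never on time. The notation $\tilde{\mathcal O}$ hides such constants and powers of $\ln t$.

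Let $J$ range over the label vectors in $[K]^N$ other than $(y_1,\dots,y_N)$, and put
$$z_J(\boldsymbol\delta,\theta)=\sum_{i:J_i\ne y_i}z_{iJ_i}(\delta_i,\theta),\qquad F_{\boldsymbol\delta}(\omega)=-\ln\sum_Je^{-\langle w,z_J(\boldsymbol\delta,\theta)\rangle},\qquad F=\min_{\boldsymbol\delta}F_{\boldsymbol\delta}.$$
Expanding the product over $i$ gives $e^{\mathcal L_{\boldsymbol\delta}}=1+e^{-F_{\boldsymbol\delta}}$. Hence $F_t:=F(\omega_t)=F_{\boldsymbol\delta_t}(\omega_t)$, and (AT) becomes
$$\omega_{t+1}=\omega_t+h_tg_t,\qquad g_t=\nabla F_{\boldsymbol\delta_t}(\omega_t),\qquad h_t=\frac{\eta}{1+e^{F_t}}\le\eta .$$
For $a\ge0$ we have
$$F_t\ge F_s-a\quad\Longrightarrow\quad h_t\le e^ah_s.\tag{1}$$

The numbers $\pi_J=\exp(F_{\boldsymbol\delta}-\langle w,z_J\rangle)$ form a probability vector, and $\nabla F_{\boldsymbol\delta}=\sum_J\pi_J\nabla\langle w,z_J\rangle$. The entropy of $\pi$ equals $\langle w,\nabla_wF_{\boldsymbol\delta}\rangle-F_{\boldsymbol\delta}$. So, with $\beta=N\ln K$,
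$$F_{\boldsymbol\delta}\le\min_J\langle w,z_J\rangle\le\langle w,\nabla_wF_{\boldsymbol\delta}\rangle\le F_{\boldsymbol\delta}+\beta.\tag{2}$$
If $F>0$, all margins are positive and the minimum over $J$ is attained with a single wrong label. In that case $F\le m\le F+\beta$.

Superscripts $w$ and $\theta$ denote the two components of a vector. Finally, write
$$r_t=\|w_t\|,\qquad\rho_t=\|\theta_t\|,\qquad W_T=\max_{t\le T}r_t,\qquad S_T=\sum_{t<T}h_t .$$

### B.1. Some Useful Lemmas

**Lemma B.1** *Suppose that $\|\partial_\theta z_J\|\le M_1$ and $\|\partial^2_\theta z_J\|\le M_2$ for all $J$ on a segment $[\theta,\theta']\subset\Omega$. Then*
$$F_{\boldsymbol\delta}(\omega')\le F_{\boldsymbol\delta}(\omega)+\langle\nabla F_{\boldsymbol\delta}(\omega),\omega'-\omega\rangle+M_1\|w'-w\|\|\theta'-\theta\|+\tfrac12M_2\|w\|\|\theta'-\theta\|^2.$$

**Proof** Let $z_J$ and $z'_J$ be the values at $\theta$ and $\theta'$. Concavity of the soft minimum gives
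$$F_{\boldsymbol\delta}(\omega')-F_{\boldsymbol\delta}(\omega)\le\sum_J\pi_J\big(\langle w',z_J'\rangle-\langle w,z_J\rangle\big).$$
Each bracket differs from its linearization by $\langle w'-w,z'_J-z_J\rangle+\langle w,z_J'-z_J-\partial_\theta z_J[\theta'-\theta]\rangle$. Taylor's theorem bounds both terms. ■

**Lemma B.2** *We have*
$$\rho_{t+1}^2=\rho_t^2+\|\theta_{t+1}-\theta_t\|^2,\tag{3}$$
*and the same identity holds for each block of a weight-normalized network. If $\|z_J(\boldsymbol\delta_t,\theta_t)\|\le M$ for all $J$ and $t$, then with $\beta'=\beta+\eta M^2/2$,*
$$2h_tF_t\le r_{t+1}^2-r_t^2\le2h_t(F_t+\beta'),\tag{4}$$
$$W_T^2\le C(1+S_T\ln T)\qquad(T\ge3).\tag{5}$$

**Proof** Scale invariance gives $\langle\theta_t,g_t^\theta\rangle=0$, which proves (3). For (4), expand $\|w_t+h_tg_t^w\|^2$ and use (2). If $F_t=\ln T+a$ with $a>0$, then $h_ta\le\eta ae^{-a}/T\le\eta/T$. Thus $h_tF_t\le h_t\ln T+\eta/T$ in all cases, and summing (4) proves (5). ■

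### B.2. Control of the Unstable Phase

The following bound is the core of the proof.

**Proposition B.3** *Under Assumption 3.1, $S_T=\mathcal O(\ln^3T)$ and $W_T=\mathcal O(\ln^2T)$.*

**Proof** After discarding finitely many iterations, all directions $\theta_t/\rho_t$ lie in a compact subset of the open set $\{u\in\Omega:\Gamma(u)>0\}$. By compactness and scale invariance, there are constants $\gamma\in(0,1]$, $M\ge\max\{1,\beta\}$ and $\sigma\in(0,\gamma/(8M)]$ with the following property. For each $s$ there is a unit vector $v_s$ such that every $\theta$ with $\|\theta-\theta_s\|\le\sigma\rho_s$ lies in $\Omega$ and satisfies, for all $J$ and $\boldsymbol\delta$,
$$\langle v_s,z_J\rangle\ge\gamma,\qquad\|z_J\|\le M,\qquad\|\partial_\theta z_J\|\le M/\rho_s,\qquad\|\partial_\theta^2z_J\|\le M/\rho_s^2.\tag{6}$$

*Step 1: a priori bounds.* Fix $T\ge3$ and set
$$A=1+\max\{W_T,\rho_T\},\qquad a_t=\ln(\rho_t^2/\rho_0^2).$$
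Then $|F_t|\le MA$ for $t\le T$, and $\|\theta_{t+1}-\theta_t\|\le h_tMW_T/\rho_t$ for $t<T$. By (3), a step with $\rho_t<W_T$ ends with $\rho_{t+1}^2\le(1+\eta^2M^2/\rho_0^2)W_T^2$. Any other step increases $\rho_t^2$ by at most $\eta M^2h_t$. Together with (5) and $S_T\le\eta T$, this gives
$$A^2\le C(1+S_T\ln T),\qquad a_T\le C\ln T.\tag{7}$$

*Step 2: the potential and its windows.* Define
$$c_1=M^2e^{\eta M^2},\qquad\varepsilon=\frac{\gamma\sigma}8,\qquad n=\frac{48c_1e^{\eta c_1}}{\gamma^2},\qquad c_2=\max\{3,2n\}.$$
Choose $\kappa\ge2M(1+c_2)$ so large that $\bar\alpha:=(2M+\eta c_1+1)/\kappa$ satisfies $c_2\bar\alpha\le\sigma^2/2$. In particular $\bar\alpha\le1$. None of these constants depends on $T$. The potential is
$$\Pi_t=F_t+\kappa Aa_t.$$

For a starting time $s<T$, define a target gain $b$ and a comparison point $\zeta$ by
$$b=\max\{c_1h_s,\ \varepsilon\rho_s^2/A\},\qquad B=4b/\gamma,\qquad\zeta=(w_s+Bv_s,\ \theta_s).$$
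Note that $b\le(\eta c_1+1)A$. The *window* starting at $s$ ends at the first $s'\in(s,T]$ with $\Pi_{s'}\ge\Pi_s+b$, or at $s'=T$ if there is no such time.

Put $\alpha_t=a_t-a_s$ and $X_t=F_s-F_t+b$. For $s\le t<s'$ the window has not ended, so
$$X_t>\kappa A\alpha_t\ge0.\tag{8}$$
Since $X_t\le2MA+b$, it follows that $\alpha_t\le\bar\alpha$ for these $t$. We also note that
$$\rho_t^2-\rho_s^2=\rho_s^2(e^{\alpha_t}-1)\le2\rho_s^2\alpha_t\qquad\text{whenever }0\le\alpha_t\le1.\tag{9}$$

We claim that for $s\le t\le s'$,
$$\|\omega_t-\zeta\|^2+b\sum_{j=s}^{t-1}h_j\le B^2+\rho_t^2-\rho_s^2.\tag{10}$$
This is an equality at $t=s$. In Steps 3 and 4, we assume it at some $t<s'$ and prove it at $t+1$.

*Step 3: norm growth pays for the motion of the features.* Let $d_t=\|\theta_t-\theta_s\|/\rho_s$. We show that
$$d_t^2\le c_2\alpha_t+\frac{16\varepsilon^2\rho_s^2}{\gamma^2A^2}.\tag{11}$$
By (9) and (10), $d_t^2\le B^2/\rho_s^2+2\alpha_t$. There are three cases.

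- (Case 1): $b=\varepsilon\rho_s^2/A$. Then $B^2/\rho_s^2$ equals the last term of (11).
- (Case 2): $b=c_1h_s$ and $B^2\le\rho_s^2\alpha_t$. Then $d_t^2\le3\alpha_t$.
- (Case 3): $b=c_1h_s$ and $B^2>\rho_s^2\alpha_t$. Then (9) and (10) give $\sum_{j=s}^{t-1}h_j\le3B^2/b=48c_1h_s/\gamma^2$. By (8), $F_s\ge F_j-b$ for these $j$, so (1) gives $h_j\ge e^{-\eta c_1}h_s$. Hence $t-s\le n$. By Cauchy–Schwarz, (3) and (9), we get $\rho_s^2d_t^2\le n(\rho_t^2-\rho_s^2)\le2n\rho_s^2\alpha_t$.

This proves (11). In particular $d_t^2\le\sigma^2/2+\sigma^2/4$, so (6) holds on the segment $[\theta_s,\theta_t]$.

*Step 4: one step towards $\zeta$.* Since $F_s\le F_{\boldsymbol\delta_t}(\omega_s)$, Lemma B.1 gives
$$\langle g_t,\omega_s-\omega_t\rangle\ge F_s-F_t-E_t,\qquad E_t:=M\|w_t-w_s\|d_t+\tfrac12MAd_t^2.$$
By (9) and (10),
$$\|w_t-w_s\|\le B+\|\omega_t-\zeta\|\le2B+A\sqrt{2\alpha_t}.$$
We use $\sqrt{2\alpha_t}\,d_t\le\alpha_t+d_t^2/2$, then (11), and then (8), to obtain
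$$\begin{aligned}E_t&\le2MB\sigma+MA(\alpha_t+d_t^2)\\&\le b+M(1+c_2)A\alpha_t+\frac{16M\varepsilon}{\gamma^2}\cdot\frac{\varepsilon\rho_s^2}{A}\\&\le2b+X_t/2.\end{aligned}$$
Here $2MB\sigma\le b$ and $16M\varepsilon/\gamma^2\le1/4$ by the choice of $\sigma$. By (6), $\langle g_t^w,Bv_s\rangle\ge\gamma B=4b$. Therefore
$$\langle g_t,\zeta-\omega_t\rangle\ge(X_t-b)-E_t+4b\ge X_t/2+b.\tag{12}$$

Next, we have $M^2h_t\le X_t+b$. This is clear if $X_t\ge\eta M^2$. Otherwise $F_t\ge F_s-\eta M^2$, and (1) gives $M^2h_t\le c_1h_s\le b$.

Combining this bound with (3) and (12),
$$\begin{aligned}\|\omega_{t+1}-\zeta\|^2&\le\|\omega_t-\zeta\|^2-h_t(X_t+2b)+M^2h_t^2+\rho_{t+1}^2-\rho_t^2\\&\le\|\omega_t-\zeta\|^2-bh_t+\rho_{t+1}^2-\rho_t^2.\end{aligned}$$
This proves (10) at $t+1$ and completes the induction.

*Step 5: summing over windows.* If $s\le t\le s'$ and $\alpha_t\le1$, then (9), (10) and $b\ge\varepsilon\rho_s^2/A$ give
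$$\sum_{j=s}^{t-1}h_j\le\frac{16b}{\gamma^2}+\frac{2A\alpha_t}{\varepsilon}.$$
If $\alpha_{s'}\le1$, apply this with $t=s'$. Otherwise apply it with $t=s'-1$, and use $h_{s'-1}\le\eta\le\eta A\alpha_{s'}$. In both cases,
$$\sum_{j=s}^{s'-1}h_j\le\frac{16b}{\gamma^2}+\Big(\frac2\varepsilon+\eta\Big)A\,(a_{s'}-a_s).\tag{13}$$

Partition $[0,T)$ into consecutive windows. Each window except possibly the last raises $\Pi$ by at least its own $b$. The values of $b$ therefore sum to at most $2MA+\kappa Aa_T+(\eta c_1+1)A$. Summing (13) and using (7), we obtain
$$S_T\le CA\ln T.$$
Substituting into (7) gives $A^2\le C(1+A\ln^2T)$. Hence $A=\mathcal O(\ln^2T)$ and $S_T=\mathcal O(\ln^3T)$. ■

### B.3. Proof of (1) in Theorem 3.2

In Sections B.3–B.5, Assumption 3.1 is used only through the following two conditions. They follow from (6) and Proposition B.3, after enlarging $M$.

- **(C1)** There are $\sigma_0,M>0$ such that the closed ball of radius $\sigma_0$ about each $\theta_t$ lies in $\Omega$. On these balls, all $z_J$ and their first two derivatives in $\theta$ are bounded by $M$.
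- **(C2)** $S_T+W_T=\mathcal O(\ln^3T)$.

Let $\mathcal B_t$ be the closed ball of radius $\sigma_0$ about $\omega_t$. By (C1), (C2) and Lemma B.1, there is $\Lambda_t=C(1+r_t)=\tilde{\mathcal O}(1)$ such that each $F_{\boldsymbol\delta}$ is $\Lambda_t$-Lipschitz on $\mathcal B_t$, and
$$F_{\boldsymbol\delta}(\omega')\le F_{\boldsymbol\delta}(\omega)+\langle\nabla F_{\boldsymbol\delta}(\omega),\omega'-\omega\rangle+\Lambda_t\|\omega'-\omega\|^2\qquad(\omega,\omega'\in\mathcal B_t).\tag{14}$$
Define the envelope
$$V_t=\max_{\omega\in\mathcal B_t}\Big\{F(\omega)-\frac{\sqrt t}2\|\omega-\omega_t\|^2\Big\}.$$
Let $\bar\omega_t=(\bar w_t,\bar\theta_t)$ be a maximizer, and put $q_t=\sqrt t\,(\bar\omega_t-\omega_t)$. Comparison with $\omega=\omega_t$ and the Lipschitz bound give
$$\|q_t\|\le2\Lambda_t,\qquad F_t\le V_t\le F(\bar\omega_t)\le F_t+\tilde{\mathcal O}(t^{-1/2}).\tag{15}$$

**Lemma B.4** *For large $t$, the vector $q_t$ is a convex combination of gradients $\nabla F_{\boldsymbol\delta}(\bar\omega_t)$ with $F_{\boldsymbol\delta}(\bar\omega_t)=F(\bar\omega_t)$. If also $h_t\le t^{-1/2}$, then*
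$$V_{t+1}\ge V_t+h_t\|q_t\|^2-\tilde{\mathcal O}\big(t^{-3/2}+h_t^2\,t^{1/2}\big).$$

**Proof** By (15), $\bar\omega_t$ is interior to $\mathcal B_t$ for large $t$. By Danskin's theorem, the derivative of the maximized function at $\bar\omega_t$ in a direction $e$ is $\min\langle\nabla F_{\boldsymbol\delta}(\bar\omega_t)-q_t,e\rangle$, with the minimum taken over the minimizing $\boldsymbol\delta$. If $q_t$ were outside the compact convex hull of these gradients, a separating direction would make this derivative positive. This proves the first claim.

Averaging (14) with the weights of this convex combination gives
$$F_t\le F(\bar\omega_t)-\langle q_t,\bar\omega_t-\omega_t\rangle+\Lambda_t\|\bar\omega_t-\omega_t\|^2.$$
Applying (14) to $\boldsymbol\delta_t$ gives
$$F(\bar\omega_t)\le F_t+\langle g_t,\bar\omega_t-\omega_t\rangle+\Lambda_t\|\bar\omega_t-\omega_t\|^2.$$
Adding the two inequalities yields $\langle g_t,q_t\rangle\ge\|q_t\|^2-\tilde{\mathcal O}(t^{-1/2})$.

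If $h_t\le t^{-1/2}$, then $\bar\omega_t-\omega_{t+1}=q_t/\sqrt t-h_tg_t$ has norm $\tilde{\mathcal O}(t^{-1/2})$, so $\bar\omega_t\in\mathcal B_{t+1}$. Since $\sqrt{t+1}-\sqrt t\le t^{-1/2}$,
$$\begin{aligned}V_{t+1}&\ge F(\bar\omega_t)-\frac{\sqrt t}2\Big\|\frac{q_t}{\sqrt t}-h_tg_t\Big\|^2-\tilde{\mathcal O}(t^{-3/2})\\&=V_t+h_t\langle g_t,q_t\rangle-\frac{\sqrt t}2h_t^2\|g_t\|^2-\tilde{\mathcal O}(t^{-3/2}).\end{aligned}$$
The inequality $2h_tt^{-1/2}\le t^{-3/2}+h_t^2t^{1/2}$ finishes the proof. ■

**Lemma B.5** *We have $h_t=\tilde{\mathcal O}(1/t)$. Consequently, for large $t$,*
$$V_{t+1}\ge V_t+h_t\|q_t\|^2-\tilde{\mathcal O}(t^{-3/2}).\tag{16}$$

**Proof** Let $T$ be large. By (C2), some $s\in[T/2,T)$ has $h_s\le3S_T/T=\tilde{\mathcal O}(1/T)$. We show by induction that $F_t\ge F_s-1$ for $s\le t\le T$.

If this holds for all $j\in[s,t)$, then $h_j\le eh_s=\tilde{\mathcal O}(1/T)$ by (1). Summing Lemma B.4 over these $j$ gives $V_t\ge V_s-\tilde{\mathcal O}(T^{-1/2})$. By (15), $F_t\ge F_s-\tilde{\mathcal O}(T^{-1/2})\ge F_s-1$, which completes the induction. Thus $h_T\le eh_s$. ■

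**Proof of (1)** Lemma B.5 gives $\|\theta_{t+1}-\theta_t\|=\tilde{\mathcal O}(1/t)$, so $\rho_t$ has a finite limit by (3). The lemma also gives
$$F_t\ge(1-o(1))\ln t.\tag{17}$$
Since $F_t\le Mr_t$, we have $r_t\to\infty$. By (4), $r_t$ is eventually increasing. Also $r_{t+1}\le r_t+\eta M$.

By (C2) and (17), $F_t\ge cr_t^{1/3}$ for large $t$. The left inequality in (4) then gives $h_t/r_t^2\le C(r_{t+1}-r_t)\,r_{t+1}^{-4/3}$. Comparison with an integral shows that, summing over large $t$,
$$\sum_th_t/r_t^2<\infty.\tag{18}$$

By (2) and Lemma B.4,
$$F(\bar\omega_t)\le\langle\bar w_t,q_t^w\rangle\le F(\bar\omega_t)+\beta.\tag{19}$$
With (15), this gives $\langle w_t,q_t^w\rangle\ge V_t-1>0$ for large $t$. Define $R_t\ge0$ by $R_t^2=\|q_t\|^2-\langle\hat w_t,q_t^w\rangle^2$. Then
$$\|q_t\|^2\ge R_t^2+(V_t-1)^2/r_t^2.\tag{20}$$
Apply $\ln(1+a)\ge a-a^2$, valid for $|a|\le1/2$, to (16), and use (20). This gives
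$$\ln V_{t+1}-\ln V_t\ge\frac{h_tR_t^2}{V_t}+\frac{h_t(V_t-2)}{r_t^2}-\tilde{\mathcal O}(t^{-3/2}).$$
On the other hand, (4) and (15) give $\ln r_{t+1}-\ln r_t\le h_t(V_t+\beta')/r_t^2$. Subtracting,
$$\ln\frac{V_{t+1}}{r_{t+1}}-\ln\frac{V_t}{r_t}\ge\frac{h_tR_t^2}{V_t}-(\beta'+2)\frac{h_t}{r_t^2}-\tilde{\mathcal O}(t^{-3/2}).$$
The negative terms are summable by (18), and $V_t/r_t\le M+o(1)$. Therefore $\ln(V_t/r_t)$ converges to a finite limit $\ln\mu$, and
$$\sum_th_tR_t^2/V_t<\infty.\tag{21}$$
Finally, $|m(\omega_t)-V_t|\le\beta+o(1)$ and $r_t\to\infty$, so $m(\hat w_t,\theta_t)\to\mu$. ■

### B.4. Proof of (2) in Theorem 3.2

Since $F_t\sim\mu r_t$, inequality (4) gives $r_{t+1}-r_t=(\mu+o(1))h_t$. Hence $S_t\to\infty$, $r_t\sim\mu S_t$ and $F_t\sim\mu^2S_t$.

For any $c\in(0,\mu^2)$, we eventually have $h_t\le\eta e^{-cS_t}$, so $e^{cS_t}$ has bounded increments. This shows that $S_t\le(1+o(1))\mu^{-2}\ln t$. Combining with (17),
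$$F_t\sim\ln t,\qquad S_t\sim\mu^{-2}\ln t,\qquad r_t\sim\mu^{-1}\ln t.\tag{22}$$

In particular, $e^{V_t}=t^{1+o(1)}$. We also have $h_te^{V_t}\to\eta$ by (15), and $\|q_t\|^2\ge\mu^2-o(1)$ by (20). Thus (16) gives
$$e^{V_{t+1}}-e^{V_t}\ge e^{V_t}(V_{t+1}-V_t)\ge\eta\mu^2-o(1).$$
Summing, and using (15) again,
$$\mathcal L_{\rm Adv}(\omega_t)\le e^{-F_t}\le\frac{1+o(1)}{\eta\mu^2t}.\tag{23}$$
This proves (2). ■

### B.5. Proof of (3) and (4) in Theorem 3.2

**Lemma B.6** *Suppose that $(\hat w_t,\theta_t)\to(v,\theta)$ along a subsequence. Then $\theta\in\Omega$ and $m(v,\theta)=\mu$. Moreover, there is a probability measure $\nu$ on the minimizing triples such that, along a further subsequence,*
$$q_t^w\to\mathbb E_\nu\, z_{ik}(\delta,\theta),\qquad q_t^\theta/r_t\to\mathbb E_\nu\nabla_\theta\langle v,z_{ik}(\delta,\theta)\rangle.$$

**Proof** The first two claims follow from (C1) and part (1). By Lemma B.4, $q_t=\mathbb E_{\nu_t}\nabla\langle w,z_J\rangle$, evaluated at $\bar\omega_t$, for a probability measure $\nu_t$ on the compact set of pairs $(J,\boldsymbol\delta)$. Pass to a weak limit $\nu$. Since $\bar w_t/r_t\to v$ and $\bar\theta_t\to\theta$, the two limits hold with $z_J$ in place of $z_{ik}$.

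Dividing (19) by $r_t$ gives $\mathbb E_\nu\langle v,z_J\rangle=\mu$. But $\langle v,z_J\rangle$ is a sum with one term for each wrong label in $J$, and every term is at least $\mu>0$. So $\nu$-almost every $J$ has exactly one wrong label, and the corresponding triple attains the minimum. ■

**Proof of (3)** Put $\tau_t=\mu^2th_t$. By (23), $\tau_t\le1+o(1)$. By (22), $\sum_{t\le T}\tau_t/t\sim\ln T$. Together these give
$$\sum_{t\le T}\frac{|1-\tau_t|}{t}=o(\ln T).$$
Since $V_t\sim\ln t$, Kronecker's lemma and (21) give $\sum_{t\le T}h_tR_t^2=o(\ln T)$. Moreover,
$$\frac{\min\{R_t^2,1\}}{t}\le\mu^2h_tR_t^2+\frac{|1-\tau_t|}{t}.$$
Hence $\chi_t:=|1-\tau_t|+\min\{R_t^2,1\}$ satisfies $\sum_{t\le T}\chi_t/t=o(\ln T)$.

Each set $\{t:\chi_t>1/j\}$ therefore has logarithmic density zero. Letting $j$ increase slowly enough with $t$, we obtain a set $\mathcal T$ of logarithmic density one along which $\chi_t\to0$.

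Along $\mathcal T$ we have $\tau_t\to1$. Since $\eta\mathcal L_{\rm Adv}(\omega_t)/h_t\to1$, the claim about the loss follows. We also have $R_t\to0$ along $\mathcal T$. This means that $q_t^\theta\to0$ and that the part of $q_t^w$ orthogonal to $\hat w_t$ tends to zero. Lemma B.6 now yields both equations in (KKT). ■

**Proof of (4)** Suppose that no admissible $\nu$ satisfies the second equation at a limit point $(v,\theta)$. Then there are a neighborhood $U$ of this point and $c>0$ such that $\|q_t^\theta\|\ge cr_t$ whenever $t$ is large and $(\hat w_t,\theta_t)\in U$. Otherwise Lemma B.6 would produce such a $\nu$.

Since $R_t\ge\|q^\theta_t\|$ and $V_t\sim\mu r_t$, (21) shows that $h_tr_t$ is summable over the times spent in $U$. The step of $(\hat w_t,\theta_t)$ at time $t$ has length at most $Ch_tr_t$. So the steps that start in $U$ have finite total length.

The sequence returns arbitrarily close to $(v,\theta)$ infinitely often, so it eventually stays in $U$. Then $\sum_th_tr_t<\infty$, which contradicts $S_t\to\infty$. ■

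### B.6. Proof of Theorem 3.3

If Assumption 3.1 holds, the normalized margin tends to $\mu>0$ by Theorem 3.2. It remains to derive the assumption from each of the two stated conditions.

By Lemma B.2, block norms never decrease. Hence (C1) holds with $\sigma_0=\frac12\min_l\|\theta_0^l\|$, by blockwise scale invariance and compactness of the product of unit spheres. There are two cases.

- If $m(\hat w_t,\theta_t)\ge\gamma>0$ for all large $t$, then $r_{t+1}\ge\langle\hat w_t,w_{t+1}\rangle\ge r_t+\gamma h_t$ for those $t$.
- If $m(v,\theta)\ge\gamma>0$ for all $\theta$, then $\langle v,w_{t+1}\rangle\ge\langle v,w_t\rangle+\gamma h_t$ for all $t$.

In both cases $S_T\le C(1+W_T)$. With (5), this gives $S_T+W_T=\mathcal O(\ln T)$, so (C2) holds.

Section B.3 now shows that $\theta_t$ is bounded and that $m(\hat w_t,\theta_t)\to\mu>0$. Block norms are bounded below, so every limit point $u$ of $\theta_t/\rho_t$ has nonzero blocks. By continuity, $\Gamma(u)\ge\mu$. This is Assumption 3.1. ■

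## Appendix C. Proof of Theorem 4.1

Let $\rho_t=\|\theta_t\|$ and $u_t=\theta_t/\rho_t$. Let $G_t$ and $H_t$ be the gradient and Hessian in $\theta$ of $\mathcal L_{\boldsymbol\delta_t}$ at $(w_t,u_t)$. Scale invariance gives
$$\rho_{t+1}^2=\rho_t^2+\frac{\eta^2\|G_t\|^2}{\rho_t^2},\qquad\lambda_t=\frac{\lambda_{\max}(H_t)}{\rho_t^2},\qquad\langle u_t,G_t\rangle=0,\qquad H_tu_t=-G_t.\tag{24}$$
The last identity is the derivative of $\langle\theta,\nabla_\theta\mathcal L_{\boldsymbol\delta}\rangle=0$. The limit set is compact, so $\|G_t\|\le C_0$ and $\|H_t\|\le C_0$ for large $t$, with $C_0$ determined by that set.

**Proof of (1)** At a limit point $(w,u,\boldsymbol\delta)$, the perturbation $\boldsymbol\delta$ is a best response, by continuity. The network is non-constant on some $x_i+\Delta$, so the worst-case residual is nonzero. The Jacobian has full row rank, so the gradient in $\theta$ is nonzero too. By compactness, $\|G_t\|\ge c_0>0$ for large $t$.

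Squaring the first identity in (24) gives $\rho_{t+1}^4-\rho_t^4\ge2\eta^2c_0^2$. Thus $\rho_t\to\infty$, and eventually $\rho_{t+1}^4-\rho_t^4\le3\eta^2C_0^2$. For large $t$ we conclude that
$$\eta c_0\sqrt t\le\rho_t^2\le2\eta C_0\sqrt t.$$

By (24), the restriction of the quadratic form $H_t$ to the plane spanned by $u_t$ and $G_t$ has determinant $-\|G_t\|^2$. Its negative eigenvalue has modulus at most $C_0$. Hence
$$c_0^2/C_0\le\lambda_{\max}(H_t)\le C_0,$$
and the second identity in (24) proves (1). ■

For a trained head, the mixed block of the full Hessian has norm $\mathcal O(1/\rho_t)=\mathcal O(t^{-1/4})$, and the head block is $I_K\otimes\sum_i\phi_i\phi_i^\top$. Weyl's inequality gives the formula stated after the theorem.

**Proof of (2)** Suppose that $\rho_t\to\infty$. Then $\|\theta_{t+1}-\theta_t\|/\rho_t\to0$, and the Hessian on the segment $[\theta_t,\theta_{t+1}]$ has norm $\mathcal O(\rho_t^{-2})\le1/\eta$ for large $t$. The loss is now a fixed nonnegative function of $\theta$, so the descent lemma gives $\sum_t\|\theta_{t+1}-\theta_t\|^2<\infty$. By (24), this makes $\rho_t$ bounded, a contradiction.

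So $\rho_t$ increases to a finite limit, and $G_t\to0$ by (24). At each limit point, full row rank forces the residual to vanish. The Hessian there equals $\mathcal J^\top\mathcal J$, where $\mathcal J\ne0$ is the Jacobian. By compactness, $\liminf_t\lambda_{\max}(H_t)>0$, and therefore $\liminf_t\lambda_t>0$. ■
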